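\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inlineheading}[1]{\medskip\noindent\textbf{#1.}}

\title{Chain Editing of Bipartite Tournaments Is a Covering Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain editing ranks the two sides of a bipartite tournament, such as students
and exam questions, by changing as few results as possible so that the players'
sets of victories become nested. Every solution must touch every
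\emph{conflict}, that is, every directed 4-cycle. We prove that nothing more has
to be paid for: the edit distance \emph{equals} the least number of results
meeting all conflicts. Equivalently, in a bipartite tournament a minimum
feedback arc set is no larger than a minimum transversal of the directed
4-cycles. The equality persists when each player on one side has its own prices
for deleting and for adding a victory, both scaled by a weight of the opponent.
This gives a deterministic 2-approximation for all such weightings, and a
smaller constant would give a constant below 2 for vertex cover. As an
application we approximate the minimum negative log-likelihood within
$2+\varepsilon$ in two noise models. In the first, the players on one side have
known individual error rates. In the second, each question has an unknown
monotone response function. Finally, we give an anonymous polynomial-time rule
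with approximation ratio 6 for the same weightings.
\end{abstract}

\section{Introduction}

In a \emph{bipartite tournament} every player from a set $A$ meets every player
from a second set $B$, and each match has a winner. The standard example is an
exam, where a student in $A$ beats a question in $B$ by solving it. If the sets
of questions solved by the students are nested, the tournament is a
\emph{chain}, and it ranks both the students and the questions in an obvious
way. Otherwise one may rank according to a nearest chain. This method,
\emph{chain editing}, was proposed for ranking by Jiao, Ravi and
Gatterbauer~\cite{jiao}. Singleton and Booth~\cite{sb} analysed it as a social
choice rule. They showed that it is maximum likelihood estimation when every
result is reversed independently with the same probability $\beta<1/2$.

That analysis leaves two obstacles to using the method. The first is
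computational. Chain editing is \textsf{NP}-hard, and no approximation guarantee
is given for the tractable, anonymous substitute of~\cite{sb}. The second is
that noise is rarely uniform. A lucky guess may be far less likely than a
careless slip, and the rates vary between players. Singleton and Booth name both
approximation and skill-dependent error rates as future work. Once the rates
vary, the likelihood assigns widely different prices to different changes, and a
guarantee for the unweighted problem no longer gives a constant factor.

In this paper we address both obstacles through one structural theorem. A
\emph{conflict} consists of two students and two questions such that each
student solves just one of the questions, and not the same one. Chains are the
tournaments without conflicts, so any set of changes producing a chain is a
\emph{cover}: it contains a result from each conflict. Being a cover looks like
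a much weaker requirement. Changing results creates new conflicts, and the
results outside a cover may still contradict each other along longer cycles. For
ordinary tournaments the two problems do differ, as meeting all cyclic triangles
can be strictly cheaper than reaching a linear order~\cite{ch}. We show that for
bipartite tournaments they always have the same optimum.

\inlineheading{Contribution} Our main result (Theorem~\ref{thm:main}) converts
any cover, in polynomial time, into a chain that costs no more. It holds when
each $a\in A$ has arbitrary prices for deleting and for adding a victory, and
each $b\in B$ has a positive weight multiplying both. For these weightings we
deduce a 2-approximation (Theorem~\ref{thm:two}). The factor 2 is the exact
integrality gap of the natural linear programme, and for the weighted problem it
cannot be improved without improving on 2 for vertex cover
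(Theorem~\ref{thm:lower}). We then approximate the minimum negative
log-likelihood within $2+\varepsilon$, both for known individual error rates on
one side (Theorem~\ref{thm:rates}) and for success probabilities that depend on
skill through unknown monotone functions (Theorem~\ref{thm:mokken}). Lastly, a
second way of using a cover gives an anonymous 6-approximation
(Theorem~\ref{thm:anon}) and error bounds that hold for every player in $A$ at
once (Theorem~\ref{thm:budgets}).

The special case of the main result in which deletions are forbidden follows
from a scheduling theorem of Amb\"uhl and Mastrolilli~\cite{am}. For unweighted
editing, van Zuylen~\cite{vz} gave a 4-approximation.

\inlineheading{Paper outline} Section~\ref{sec:prelim} defines weightings and
covers. Section~\ref{sec:cover} presents the main theorem and the procedure
behind it, and Section~\ref{sec:approx} turns to approximation. The
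probabilistic models are treated in Section~\ref{sec:mle} and anonymity in
Section~\ref{sec:axioms}. Section~\ref{sec:related} discusses related work and
Section~\ref{sec:conclusion} concludes. Proofs that are sketched or omitted in
the body are given in full in the appendix.

\section{Preliminaries}\label{sec:prelim}

In this section we recall the framework of~\cite{sb} and add weights and covers
to it.

\subsection{Bipartite Tournaments}

A \emph{tournament} is a matrix $K\in\{0,1\}^{A\times B}$, where $A$ and $B$ are
non-empty sets of sizes $m$ and $n$. An entry $(a,b)$ is a \emph{win} if
$K_{ab}=1$ and a \emph{loss} otherwise. Write $K(a)=\{b\in B\mid K_{ab}=1\}$. We
call $K$ a \emph{chain} if the sets $K(a)$ are pairwise comparable under
inclusion. A chain ranks $A$ by inclusion of its rows and $B$ by reverse
inclusion of its columns. For tournaments $K,K'$ on the same players, $K\sd K'$
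is the set of entries where they differ.

\begin{definition}\label{def:weighting}
A \emph{weighting} $w=(p,q,\mu)$ consists of prices $p_a,q_a\in[0,\infty]$ for
$a\in A$ and weights $\mu_b\in(0,\infty)$ for $b\in B$. The cost of an entry of
$K$ is
\[
  w_{ab}=\begin{cases}p_a\mu_b,&K_{ab}=1\\ q_a\mu_b,&K_{ab}=0\end{cases}
\]
and $w(F)=\sum_{(a,b)\in F}w_{ab}$ for $F\subseteq A\times B$. The \emph{edit
distance} $\ed_w(K)$ is the minimum of $w(K\sd K')$ over all chains $K'$.
\end{definition}

The word \emph{weighting} always has this restricted meaning. Taking
$p=q=\mu=1$ gives \emph{unweighted} chain editing. Taking $p=\infty$ and
$q=\mu=1$ gives \emph{chain completion}, and exchanging $p$ with $q$ gives
\emph{chain deletion}. In algorithmic statements all finite inputs are rational
and written in binary.

Put $\mu(X)=\sum_{b\in X}\mu_b$ for $X\subseteq B$. For $F\subseteq A\times B$
let
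\[
  \win_a(F)=\mu(\{b\in K(a)\mid (a,b)\in F\}),\qquad
  \loss_a(F)=\mu(\{b\notin K(a)\mid (a,b)\in F\}).
\]
Then $w(F)=\sum_a\bigl(p_a\win_a(F)+q_a\loss_a(F)\bigr)$, where
$\infty\cdot0=0$.

\begin{remark}\label{rem:finite}
Infinite prices need no separate treatment. Let $W$ be the total cost of the
entries of finite cost, and replace each infinite price by
$(6W+1)/\min_b\mu_b$. A set whose new cost is at most $6W$ has the same cost
under the original weighting. Hence a bound $w(K\sd K')\le\rho\,w(F)$ with
$1\le\rho\le6$ carries over from the new weighting to the original one, being
vacuous if $w(F)=\infty$. We assume finite prices when proving such bounds.
\end{remark}

\subsection{Conflicts and Covers}

\begin{definition}
A \emph{conflict} of $K$ is a set $\{a,a'\}\times\{b,b'\}$ with
$K_{ab}=K_{a'b'}=1$ and $K_{ab'}=K_{a'b}=0$. A \emph{cover} is a set
$H\subseteq A\times B$ that meets every conflict. Write $\tau_w(K)$ for the
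minimum of $w(H)$ over all covers.
\end{definition}

Two rows are incomparable exactly when they contain a conflict. So $K$ is a
chain if and only if it has no conflict, and in particular the transpose of a
chain is a chain. If $K'$ is a chain then $K\sd K'$ is a cover of $K$, which
shows that $\tau_w(K)\le\ed_w(K)$. A cover, however, need not contain any set of
the form $K\sd K'$.

\begin{example}\label{ex:cycle}
Let $H$ consist of the three bold entries of
\[
K=\begin{bmatrix}0&\mathbf{1}&1\\1&0&\mathbf{1}\\ \mathbf{1}&1&0\end{bmatrix}.
\]
The conflicts are the three principal $2\times2$ submatrices, so $H$ is a cover.
Outside $H$, the first row says that question 3 is easier than question 1, the
second that 1 is easier than 2, and the third that 2 is easier than 3. Therefore
no chain agrees with $K$ outside $H$.
\end{example}

\section{Chain Editing via Covering}\label{sec:cover}

Example~\ref{ex:cycle} shows that a chain built from a cover may have to change
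entries outside the cover. In this section we show that such changes can always
be paid for by entries of the cover that are left unchanged.

\subsection{The Covering Theorem}

\begin{theorem}\label{thm:main}
For every tournament $K$ and every weighting $w$,
\[
  \ed_w(K)=\tau_w(K).
\]
More precisely, let $H$ be any cover of $K$.
\begin{enumerate}
\item[(i)] A chain $K'$ with $w(K\sd K')\le w(H)$ can be computed
deterministically with $O(mn^3)$ arithmetic operations.
\item[(ii)] There is a random chain $K'$, whose distribution does not depend on
$p$ or $q$, such that for every $a\in A$
\[
  \mathbb{E}\,\win_a(K\sd K')\le\win_a(H),\qquad
  \mathbb{E}\,\loss_a(K\sd K')\le\loss_a(H).
\]
\end{enumerate}
\end{theorem}

Some restriction on the costs is necessary. If the bold entries in
Example~\ref{ex:cycle} cost 0 and the others cost 1, then there is a cover of
cost 0, whereas every chain costs at least 1.

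\subsection{The Pivot Procedure}\label{sec:pivot}

Fix a cover $H$. For $b,b'\in B$ write $b\triangleright b'$ if there is $a\in A$
such that $(a,b)$ is a win, $(a,b')$ is a loss, and neither entry lies in $H$.
This is uncovered evidence that $b$ is easier than $b'$. We cannot have both
$b\triangleright b'$ and $b'\triangleright b$, since the two witnesses would
give a conflict disjoint from $H$. Extend $\triangleright$ arbitrarily to an
irreflexive relation $\to$ that holds in exactly one direction between any two
distinct members of $B$. It need not be transitive.

Let $Z$ be the tournament obtained from $K$ by reversing \emph{every} entry of
$H$. We sort $B$ by $\to$ in the manner of Quicksort, and use $Z$ to decide on
which side of each pivot the players of $A$ belong.

\begin{definition}\label{def:pivot}
For $A'\subseteq A$ and $B'\subseteq B$, the call $\mathsf{Pivot}(A',B')$ does
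nothing if $B'=\emptyset$. Otherwise it proceeds as follows.
\begin{enumerate}
\item Choose a \emph{pivot} $c\in B'$, and let
\begin{align*}
  A^-&=\{a\in A'\mid Z_{ac}=0\},& B^-&=\{b\in B'\mid b\to c\},\\
  A^+&=\{a\in A'\mid Z_{ac}=1\},& B^+&=\{b\in B'\mid c\to b\}.
\end{align*}
\item Set $K'$ to 1 on $A^+\times(B^-\cup\{c\})$ and to 0 on
$A^-\times(B^+\cup\{c\})$.
\item Call $\mathsf{Pivot}(A^-,B^-)$ and $\mathsf{Pivot}(A^+,B^+)$.
\end{enumerate}
\end{definition}

\begin{example}
In Example~\ref{ex:cycle} we have $3\to1\to2\to3$. With first pivot $c=1$ we get
$A^-=\{1,3\}$, $A^+=\{2\}$, $B^-=\{3\}$, $B^+=\{2\}$, and
\[
Z=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\qquad
K'=\begin{bmatrix}0&0&1\\1&0&1\\0&0&0\end{bmatrix}.
\]
The chain $K'$ deletes the uncovered win $(3,2)$ but keeps the covered win
$(2,3)$. It is at distance $|H|=3$ from $K$.
\end{example}

Passing to $Z$ spends the whole budget $w(H)$ at the outset, and $Z$ may have
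many conflicts. What it buys is that every remaining disagreement between $Z$
and $\to$ has a favourable sign.

\begin{lemma}\label{lem:sign}
If $Z_{au}=1$, $Z_{av}=0$ and $v\to u$, then $K_{au}\le K_{av}$.
\end{lemma}

\begin{proof}
Otherwise $K_{au}=1=Z_{au}$ and $K_{av}=0=Z_{av}$. Then neither entry lies in
$H$, so $u\triangleright v$. This contradicts $v\to u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (sketch)]
Choose each pivot with probability proportional to $\mu$. The output departs
from $Z$ only because of triples $(a,u,v)$ as in Lemma~\ref{lem:sign}. The pivot
$u$ adds $v$ to row $a$, and the pivot $v$ removes $u$ from row $a$. These two
events move the same expected weight, so on average $u$ is exchanged for $v$. By
Lemma~\ref{lem:sign} this exchange does not take row $a$ further from $K$. Hence
the expected cost is at most $w(K\sd Z)=w(H)$.
\end{proof}

\subsection{Feedback Arc Sets}

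A tournament defines a digraph with an arc from the winner of each match to the
loser. Conflicts are its directed 4-cycles, and chains are the acyclic
tournaments. More generally, let $D$ be an orientation of a simple bipartite
graph with sides $A$ and $B$. Write $\operatorname{fas}(D)$ for the least number
of arcs meeting all directed cycles, $\tau(D)$ for the least number meeting all
directed 4-cycles, and $\gamma(D)$ for the number of non-adjacent pairs in
$A\times B$.

\begin{corollary}\label{cor:fas}
We have $\tau(D)\le\operatorname{fas}(D)\le\tau(D)+\gamma(D)/2$. In particular,
$\operatorname{fas}(D)=\tau(D)$ for every bipartite tournament $D$.
\end{corollary}

The case $\tau(D)=0$ is a recent theorem of Chen, Hou and Liu~\cite{chl}.

\section{Approximation}\label{sec:approx}

Theorem~\ref{thm:main} replaces a search over rankings by a covering problem in
which every constraint involves two wins and two losses. In this section we
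exploit that form.

\subsection{A Factor of Two}\label{sec:lp}

For finite prices, let $\tau^*_w(K)$ be the value of the linear programme
\begin{equation}\label{eq:lp}
  \min\sum_{a,b}w_{ab}e_{ab}\quad\text{subject to}\quad
  e\ge0,\quad \sum_{(a,b)\in C}e_{ab}\ge1\ \text{ for every conflict }C.
\end{equation}
It has $O(m^2n^2)$ constraints, and $\tau^*_w(K)\le\ed_w(K)$. By duality its
value is that of a maximum fractional packing of conflicts with capacities
$w_{ab}$.

\begin{theorem}\label{thm:two}
Given a tournament $K$ and a weighting $w$, one can compute in deterministic
polynomial time a chain $K'$ with $w(K\sd K')\le2\ed_w(K)$. If all prices are
finite, then even $w(K\sd K')\le2\tau^*_w(K)$.
\end{theorem}

\begin{proof}
Let $e$ be an optimal solution of~\eqref{eq:lp}. For $0<\kappa<\frac12$ put
\begin{equation}\label{eq:round}
  H_\kappa=\{(a,b)\mid K_{ab}=1,\ e_{ab}\ge\kappa\}\cup
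           \{(a,b)\mid K_{ab}=0,\ e_{ab}\ge\tfrac12-\kappa\}.
\end{equation}
On a conflict disjoint from $H_\kappa$, the sum of $e$ would be less than
$2\kappa+2(\frac12-\kappa)=1$. So $H_\kappa$ is a cover. If $\kappa$ is
uniformly distributed, then $(a,b)\in H_\kappa$ with probability
$\min\{1,2e_{ab}\}$, and thus $\mathbb{E}\,w(H_\kappa)\le2\tau^*_w(K)$.

The thresholds in~\eqref{eq:round} divide $(0,\frac12)$ into at most $mn+1$ open
intervals, on each of which $H_\kappa$ is constant. The cheapest of the
corresponding covers costs at most $2\tau^*_w(K)$. Apply
Theorem~\ref{thm:main}(i) to it.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] The supremum of $\ed_w(K)/\tau^*_w(K)$ is exactly 2, even over
unweighted instances.
\item[(ii)] Let $\rho\ge1$ and $\eta>0$ be constants. A polynomial-time
$\rho$-approximation for weighted chain editing, even restricted to $p=\infty$,
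yields a polynomial-time $(\rho+\eta)$-approximation for minimum vertex cover.
\end{enumerate}
\end{theorem}

Approximating vertex cover within any constant below 2 is \textsf{NP}-hard under
the Unique Games Conjecture~\cite{kr}, and a recent preprint~\cite{openai} gives
the same hardness unconditionally. In this sense Theorem~\ref{thm:two} is
optimal.

The reduction in (ii) adapts one from~\cite{amms} and uses exponentially large
weights. Known results give a lower bound for plain chain completion under a
stronger hypothesis. Regard each $b\in B$ as a job of length 1 and weight 0, and
each $a\in A$ as a job of length 0 and weight 1 that must follow the jobs in
$K(a)$. On one machine, the sets of $B$-jobs preceding the $A$-jobs form a chain
$K'\ge K$, and the weighted completion time is the number of wins of $K'$. So a
$\rho$-approximation for chain completion is also one for these scheduling
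instances. They have the same approximability threshold as general
single-machine weighted completion time with precedence
constraints~\cite{woeginger}. That problem is \textsf{NP}-hard to approximate
within any constant below 2 under Bansal and Khot's variant of the Unique Games
Conjecture~\cite{bk}.

\section{Maximum Likelihood Rankings}\label{sec:mle}

We now apply Theorem~\ref{thm:two} to noise models more general than that
of~\cite{sb}. Throughout, $\ell$ denotes the negative log-likelihood of the
observed tournament $K$, and $0<\varepsilon<1$. The $\varepsilon$ appears only
because logarithms must be rounded. Running times are polynomial in the input
size and $\log(1/\varepsilon)$.

\subsection{Individual Error Rates}

The noiseless outcomes of the states of the world in~\cite[Section~3.2]{sb} are
precisely the chains, so we take a chain $K'$ as the parameter. Suppose each
$a\in A$ has known rates $\alpha^+_a,\alpha^-_a\ge0$ with
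$\alpha^+_a+\alpha^-_a<1$. Independently for each match, a true loss of $a$ is
observed as a win with probability $\alpha^+_a$, and a true win as a loss with
probability $\alpha^-_a$.

\begin{theorem}\label{thm:rates}
Given $K$ and these rates, one can compute in polynomial time a chain $\hat K$
with $\ell(\hat K)\le(2+\varepsilon)\min_{K'}\ell(K')$, the minimum being over
all chains. The same holds if the rates depend on $b$ instead of $a$.
\end{theorem}

\begin{proof}
Take $\mu=1$ and
\[
  p_a=\log\frac{1-\alpha^-_a}{\alpha^+_a},\qquad
  q_a=\log\frac{1-\alpha^+_a}{\alpha^-_a},
\]
which lie in $(0,\infty]$. Comparing entry by entry gives
$\ell(K')=\ell_0+w(K\sd K')$, where
\[
  \ell_0=-\sum_{a}\bigl(|K(a)|\log(1-\alpha^-_a)
         +(n-|K(a)|)\log(1-\alpha^+_a)\bigr)\ge0
\]
does not depend on $K'$. Round each finite price up to a rational, by a factor
of at most $1+\varepsilon/2$, and apply Theorem~\ref{thm:two}. This approximates
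$\ell-\ell_0$ within $2+\varepsilon$, and hence also $\ell$. For rates depending
on $b$, transpose $K$.
\end{proof}

\subsection{Skill-dependent Error Rates}

Next we let the chance of success depend on skill, in a way that is unknown and
may differ between questions. This is the monotone homogeneity model of
Mokken~\cite{mokken}, with the skills treated as parameters.

\begin{definition}
A \emph{monotone state} $(x,f)$ consists of skills $x\in\R^A$ and a
non-decreasing function $f_b:\R\to[0,1]$ for each $b\in B$. In this state the
entries of $K$ are independent, and $K_{ab}=1$ with probability $f_b(x_a)$.
\end{definition}

\begin{theorem}\label{thm:mokken}
Given $K$, one can compute in polynomial time a monotone state $(\hat x,\hat f)$
with $\ell(\hat x,\hat f)\le(2+\varepsilon)\min_{(x,f)}\ell(x,f)$, the minimum
being over all monotone states.
\end{theorem}

\begin{proof}[Proof (sketch)]
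The sets $\{a\mid f_b(x_a)\ge t\}$, taken over all $b$ and $t$, are nested. The
logarithmic loss is an integral over $t$ of the editing costs of these sets,
with prices $1/t$ and $1/(1-t)$. Only $O(m^2)$ ranges of $t$ need to be
distinguished. This gives a single instance of weighted chain editing, with a
row for each question and each range.
\end{proof}

The price ratios in this instance run from 0 to $\infty$ across its rows. The
argument therefore depends on Theorem~\ref{thm:two} allowing arbitrary
individual prices.

\section{Anonymity and Individual Guarantees}\label{sec:axioms}

Singleton and Booth show that exact chain editing violates their anonymity axiom
\textbf{anon}, which asks that relabelling the players merely relabels the
ranking. The deterministic pivot procedure also has to break ties. In this
section we replace it by a scoring rule, at the cost of a factor 3.

Given a cover $H$, let $T_{bb'}$ be 1 if $b\triangleright b'$, 0 if
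$b'\triangleright b$, and $\frac12$ otherwise (in particular if $b=b'$). The
\emph{score} of $b$ is
\[
  \sigma(b)=\sum_{b'\in B}\mu_{b'}T_{bb'}.
\]
A \emph{level set} is a set $\{b\mid\sigma(b)>s\}$ with $s\in\R$. The level sets
are nested, so any tournament whose rows are level sets is a chain.

\begin{lemma}\label{lem:score}
For each $a\in A$ there is a level set $P$ with
$\mu(K(a)\setminus P)\le3\win_a(H)$ and $\mu(P\setminus K(a))\le3\loss_a(H)$.
\end{lemma}

\begin{definition}
The \emph{score rule} takes the optimal solution $e$ of~\eqref{eq:lp} of least
Euclidean norm. Among the intervals in the proof of Theorem~\ref{thm:two} it
selects the leftmost one minimising $w(H_\kappa)$, and computes the scores for
that cover. It outputs the chain $K'$ in which $K'(a)$ is the largest level set
$P$ minimising $p_a\mu(K(a)\setminus P)+q_a\mu(P\setminus K(a))$. Infinite
prices are first replaced as in Remark~\ref{rem:finite}.
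\end{definition}

\begin{theorem}\label{thm:anon}
For every weighting, the score rule runs in polynomial time and satisfies
$w(K\sd K')\le6\ed_w(K)$. It commutes with relabelling the players, their prices
and weights being relabelled with them. If $a$ and $a'$ have the same prices and
$K(a)\subseteq K(a')$, then $K'(a)\subseteq K'(a')$.
\end{theorem}

In the terminology of~\cite{sb}, for $\mu=1$ and any fixed common prices the
rankings of $K'$ define an operator satisfying \textbf{chain-def}, \textbf{anon}
and \textbf{mon}. This covers editing, completion and deletion.

Lemma~\ref{lem:score} holds for all rows together and involves no expectation.
It can therefore limit the changes made to each individual player's record.

\begin{theorem}\label{thm:budgets}
Given $K$, $\mu$ and budgets $u_a,v_a\ge0$ for $a\in A$, suppose some chain
$K^*$ satisfies $\win_a(K\sd K^*)\le u_a$ and $\loss_a(K\sd K^*)\le v_a$ for all
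$a$. Then one can compute in polynomial time a chain $K'$ with
$\win_a(K\sd K')\le12u_a$ and $\loss_a(K\sd K')\le12v_a$ for all $a$.
\end{theorem}

\section{Related Work}\label{sec:related}

\inlineheading{On chain graphs} Chain completion is
\textsf{NP}-hard~\cite{yannakakis}, and so is chain editing~\cite{ghm,drange}.
The approximation ratios for completion listed in~\cite{jiao} are 8 times the
optimum~\cite{nss} and $8d+2$ for degeneracy $d$~\cite{fmt}. Unweighted editing
is the feedback arc set problem in bipartite tournaments, and van Zuylen's
4-approximation~\cite{vz} is stated in that form. It combines a linear programme
with pivoting.

\inlineheading{On short cycles} Milosz, Hamel and Pierrot~\cite{mhp} conjectured
that in the majority tournament of three voters, a minimum feedback arc set has
the size of a minimum set of arcs meeting all cyclic triangles. Chindelevitch
and Harutyunyan~\cite{ch} verified the equality for all tournaments on at most
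ten vertices and refuted the conjecture on eleven. Corollary~\ref{cor:fas} shows
that the bipartite counterpart holds without exception.

\inlineheading{On scheduling} The closest precedent for Theorem~\ref{thm:main}
is the theorem of Amb\"uhl and Mastrolilli~\cite{am}, which builds on Correa and
Schulz~\cite{cs}. It says that minimising weighted completion time on one
machine under precedence constraints is a vertex cover problem. Through the
translation in Section~\ref{sec:approx}, with lengths $\mu_b$ and weights $q_a$,
it gives $\ed_w=\tau_w$ and a 2-approximation when $p=\infty$. We therefore do
not claim the results for pure completion or deletion as new. In
Theorem~\ref{thm:main} the precedence constraints themselves may be violated, at
a price.

\inlineheading{On the techniques} Pivoting was introduced to feedback arc set
problems by Ailon, Charikar and Newman~\cite{acn}, and derandomised by van
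Zuylen and Williamson~\cite{vzw}. Cancellations between the choices of pivot,
similar to the one we use, appear in~\cite{am} and in Ailon and Mohri's analysis
of Quicksort~\cite{ailonmohri}. The additional idea here is to reverse the whole
cover before pivoting, so that Lemma~\ref{lem:sign} applies. The
rounding~\eqref{eq:round} follows Lov\'asz's argument for partite
hypergraphs~\cite{lovasz}. Theorem~\ref{thm:mokken} uses the integral
representation of scoring rules~\cite{schervish} and the description of isotonic
regression by its level sets~\cite{bbbb}. Lemma~\ref{lem:score} is a
degree-ordering argument of the kind used for semi-complete digraphs by
Pilipczuk~\cite{pilipczuk}.

\section{Conclusion}\label{sec:conclusion}

\inlineheading{Summary} For the weightings of Definition~\ref{def:weighting},
turning a bipartite tournament into a chain costs exactly as much as covering
its conflicts. This gives a 2-approximation matching the vertex cover barrier,
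approximate maximum likelihood rankings under heterogeneous noise, and a
tractable anonymous rule with a constant ratio.

\inlineheading{Limitations and future work} Our weightings let the ratio between
the prices of deletion and addition vary on one side only. We do not know
whether a constant factor is possible when both players in a match contribute
separate prices for the two kinds of change.

The hardness results do not apply to unweighted editing or to the monotone
model, and we do not claim that 2 is optimal for either. A multiplicative
guarantee on the negative log-likelihood is also informative mainly when the
data are close to nested.

Finally, we have not optimised the constants 6 and 12. The score rule treats $A$
and $B$ differently, and we make no claim that it satisfies the duality axiom
of~\cite{sb}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

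By Remark~\ref{rem:finite} we may assume that the prices are finite. We use $Z$
and $\to$ from Section~\ref{sec:pivot}, and begin with the correctness of the
procedure.

\begin{lemma}\label{lem:chain}
However the pivots are chosen, $\mathsf{Pivot}(A',B')$ and its recursive calls
set each entry of $A'\times B'$ exactly once, and the resulting rows are nested.
\end{lemma}

\begin{proof}
We use induction on $|B'|$, the case $B'=\emptyset$ being trivial. The entries
not set in step 2 are those of $A^-\times B^-$ and $A^+\times B^+$, and the
recursive calls set each of them once. Restricted to $B'$, the rows of $A^-$ are
nested subsets of $B^-$. The rows of $A^+$ are the unions of $B^-\cup\{c\}$ with
nested subsets of $B^+$. Hence all rows are nested.
\end{proof}

Put $h_{ab}=-p_a$ if $K_{ab}=1$, and $h_{ab}=q_a$ if $K_{ab}=0$. For every
tournament $L$ on $A\times B$,
\begin{equation}\label{eq:affine}
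  w(K\sd L)=\sum_a p_a\mu(K(a))+\sum_{a,b}\mu_bh_{ab}L_{ab}.
\end{equation}
For a call $\mathsf{Pivot}(A',B')$ and a candidate pivot $c\in B'$, define
\[
  \delta(c)=\sum\mu_bh_{ab}(K'_{ab}-Z_{ab}),
\]
where the sum is over the entries that step 2 of this call would set with pivot
$c$, and $K'_{ab}$ is the value that they would receive.

\begin{lemma}\label{lem:average}
In every call, $\sum_{c\in B'}\mu_c\,\delta(c)\le0$.
\end{lemma}

\begin{proof}
For $a\in A'$ let
\[
  I_a=\{(u,v)\in B'\times B'\mid Z_{au}=1,\ Z_{av}=0,\ v\to u\}.
\]
Consider a pivot $c$ and a row $a\in A'$. The entry $(a,c)$ is set to $Z_{ac}$
and contributes nothing. There are two cases for the other entries.

If $Z_{ac}=1$, step 2 writes 1 in the columns $v\in B'$ with $v\to c$. This
differs from $Z$ exactly when $(c,v)\in I_a$. In this case $I_a$ has no pair of
the form $(u,c)$.

If $Z_{ac}=0$, step 2 writes 0 in the columns $u\in B'$ with $c\to u$. This
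differs from $Z$ exactly when $(u,c)\in I_a$. In this case $I_a$ has no pair of
the form $(c,v)$.

The two cases together give
\[
  \delta(c)=\sum_{a\in A'}\Bigl(\sum_{v:\,(c,v)\in I_a}\mu_vh_{av}
            -\sum_{u:\,(u,c)\in I_a}\mu_uh_{au}\Bigr).
\]
Multiply by $\mu_c$ and sum over $c$. Each pair $(u,v)\in I_a$ appears once with
$c=u$ and once with $c=v$, so
\[
  \sum_{c\in B'}\mu_c\,\delta(c)
  =\sum_{a\in A'}\ \sum_{(u,v)\in I_a}\mu_u\mu_v\,(h_{av}-h_{au}).
\]
Finally, $h_{av}-h_{au}=(p_a+q_a)(K_{au}-K_{av})$, which is at most 0 for
$(u,v)\in I_a$ by Lemma~\ref{lem:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $\mathsf{Pivot}(A,B)$. By Lemma~\ref{lem:chain} the output $K'$ is a chain
and every entry is set once. Since $K\sd Z=H$, applying~\eqref{eq:affine} to
$K'$ and to $Z$ gives
\begin{equation}\label{eq:total}
  w(K\sd K')=w(H)+\sum_{\text{calls}}\delta(\text{chosen pivot}).
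\end{equation}

For (i), Lemma~\ref{lem:average} shows that every call with $B'\ne\emptyset$ has
a pivot with $\delta(c)\le0$. Always choosing such a pivot gives
$w(K\sd K')\le w(H)$. The relation $\to$ takes $O(mn^2)$ operations to compute.
Each member of $B$ is a pivot exactly once, so there are $n$ non-trivial calls,
and each evaluates all of its $\delta(c)$ in $O(mn^2)$ operations. Taking $H$ to
be a cheapest cover shows $\ed_w(K)\le\tau_w(K)$. The reverse inequality was
noted in Section~\ref{sec:prelim}.

For (ii), choose $c\in B'$ with probability $\mu_c/\mu(B')$ in every call. By
Lemma~\ref{lem:average} and induction on $|B'|$, the expected sum of $\delta$
over a call and its descendants is at most 0. So~\eqref{eq:total} gives
$\mathbb{E}\,w(K\sd K')\le w(H)$. The distribution of $K'$ does not involve $p$
or $q$, so this inequality holds for all finite prices simultaneously. Setting a
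single price $p_a$ or $q_a$ to 1 and all others to 0 gives the two stated
inequalities.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fas}}

We need a standard counting estimate.

\begin{lemma}\label{lem:random}
For each $N\ge1$ there is an $N\times N$ tournament $R_N$ that differs from
every chain in at least $N^2/2-N^{3/2}\sqrt{\ln(N+1)}$ entries.
\end{lemma}

\begin{proof}
A chain is determined by an order of the columns and an initial segment for each
row. So there are at most $N!\,(N+1)^N<(N+1)^{2N}$ chains. By Hoeffding's
inequality, a uniformly random tournament is within distance $N^2/2-t$ of a
fixed chain with probability at most $\exp(-2t^2/N^2)$. For
$t=N^{3/2}\sqrt{\ln(N+1)}$ this equals $(N+1)^{-2N}$, and a union bound
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fas}]
The first inequality is immediate. For the second, note that the digraph of a
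chain $L$ is acyclic, because a directed path $a,b,a'$ forces
$L(a')\subsetneq L(a)$. Hence the arcs on which $D$ disagrees with a chain meet
all directed cycles of $D$.

Form a tournament $K$ with $N$ copies of each vertex of $D$. The block belonging
to $(a,b)$ consists of ones if $D$ has an arc from $a$ to $b$, consists of zeros
if $D$ has the opposite arc, and equals $R_N$ if there is no arc. Let $H_0$ be a
set of $\tau(D)$ arcs meeting all directed 4-cycles of $D$. Let $H$ be the union
of the blocks of $H_0$ and the blocks of the non-adjacent pairs.

A conflict disjoint from $H$ would lie in constant blocks. Its two rows would
then be copies of distinct vertices, and likewise its two columns, so it would
project to a directed 4-cycle of $D$ avoiding $H_0$. Thus $H$ is a cover, and
Theorem~\ref{thm:main} gives a chain $K'$ with
\[
  |K\sd K'|\le(\tau(D)+\gamma(D))N^2.
\]

Every submatrix of $K'$ is a chain. By Lemma~\ref{lem:random}, the blocks of the
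non-adjacent pairs therefore contain at least $\gamma(D)(\frac12-o(1))N^2$
entries of $K\sd K'$. Let $s$ be the number of entries of $K\sd K'$ in the other
blocks. Choose one copy of each vertex, uniformly and independently. The
corresponding submatrix of $K'$ disagrees with $D$ on at least
$\operatorname{fas}(D)$ arcs, and on $s/N^2$ arcs in expectation. Hence
$s\ge\operatorname{fas}(D)N^2$, and
\[
  \operatorname{fas}(D)+\gamma(D)(\tfrac12-o(1))\le\tau(D)+\gamma(D).
\]
Now let $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) Theorem~\ref{thm:two} gives the upper bound. The vector with all entries
$\frac14$ is feasible for~\eqref{eq:lp}. In the unweighted case we thus have
$\tau^*_w(R_N)\le N^2/4$, whereas $\ed_w(R_N)\ge(\frac12-o(1))N^2$ by
Lemma~\ref{lem:random}.

(ii) Let $G$ be a graph on $\{1,\dots,N\}$ with vertex cover number $k\ge1$.
Take $A=B=\{1,\dots,N\}$. Set $K_{ij}=0$ if $i=j$, or if $i>j$ and $ij$ is not
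an edge of $G$. Set $K_{ij}=1$ otherwise. With $M=\lceil\rho N^2/\eta\rceil$,
let
\[
  p_i=\infty,\qquad q_i=M^{-i},\qquad\mu_j=M^j.
\]
These numbers have polynomially many bits. A diagonal entry costs 1, and every
other loss costs at most $1/M$. For $i\ne j$, the set $\{i,j\}\times\{i,j\}$ is
a conflict exactly when $ij$ is an edge.

Take the diagonal entries of a minimum vertex cover together with all
off-diagonal losses. This is a cover of $K$, since a conflict without an
off-diagonal loss has the form $\{i,j\}\times\{i,j\}$. By
Theorem~\ref{thm:main}, $\ed_w(K)\le k+N^2/M$.

A $\rho$-approximation therefore returns a chain $K'$ of cost at most
$\rho k+\eta$. This cost is finite, so the cover $K\sd K'$ contains only losses.
For each edge $ij$ it must then contain $(i,i)$ or $(j,j)$. Its diagonal entries
thus form a vertex cover of size at most $\rho k+\eta\le(\rho+\eta)k$.
\end{proof}

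\subsection{Proof of Theorem~\ref{thm:mokken}}

\begin{proof}
Write $S_b=\{a\in A\mid K_{ab}=1\}$. For $U\subseteq A$ and $0<t<1$ let
\[
  g_b(t,U)=\frac{|S_b\setminus U|}{t}+\frac{|U\setminus S_b|}{1-t}.
\]
For $r\in[0,1]$ we have $-\log r=\int_r^1dt/t$ and
$-\log(1-r)=\int_0^rdt/(1-t)$. Summing over the entries of $K$ gives
\begin{equation}\label{eq:integral}
  \ell(x,f)=\sum_{b\in B}\int_0^1
  g_b\bigl(t,\{a\mid f_b(x_a)\ge t\}\bigr)\,dt.
\end{equation}
Let $0=t_0<t_1<\dots<t_k=1$ be the fractions in $[0,1]$ with denominator at most
$m$. Then $k\le m^2$. Put $J_j=(t_{j-1},t_j)$.

\textbf{Step 1: a fixed order.} Fix a linear order $\pi$ of $A$. Its $m+1$ upper
sets are nested. Define
\[
  \Lambda(\pi)=\sum_{b\in B}\sum_{j=1}^k\ \min_{U}\int_{J_j}g_b(t,U)\,dt,
\]
where $U$ ranges over the upper sets of $\pi$. For upper sets $U\subsetneq U'$
with $X=U'\setminus U$,
\begin{equation}\label{eq:difference}
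  t(1-t)\bigl(g_b(t,U')-g_b(t,U)\bigr)=t|X|-|X\cap S_b|.
\end{equation}
The right-hand side has constant non-zero sign on each $J_j$. Hence a single
upper set $U_{bj}$ is the unique minimiser of $g_b(t,\cdot)$ for all $t\in J_j$,
and it attains the corresponding minimum in $\Lambda(\pi)$. If $x$ is
non-decreasing along $\pi$, the sets in~\eqref{eq:integral} are upper sets, and
so $\ell(x,f)\ge\Lambda(\pi)$.

This bound is attained. First, $U_{b1}\supseteq\dots\supseteq U_{bk}$. Indeed,
if $U_{bj}\subsetneq U_{b,j+1}$, then the right-hand side
of~\eqref{eq:difference} for this pair would be positive on $J_j$ and negative
on $J_{j+1}$, although it increases with $t$. Now let $x_a$ be the position of
$a$ in $\pi$, and put
\[
  f_b(x_a)=\max\bigl(\{0\}\cup\{t_j\mid a\in U_{bj}\}\bigr).
\]
These values are non-decreasing along $\pi$, so they extend to a non-decreasing
function on $\R$. For $t\in J_j$ we have $\{a\mid f_b(x_a)\ge t\}=U_{bj}$, and
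therefore $\ell(x,f)=\Lambda(\pi)$. This state can be computed from $\pi$ in
polynomial time.

Every $x$ is non-decreasing along some order. Hence the minimum $\ell^*$ of
$\ell$ exists and equals $\min_\pi\Lambda(\pi)$. It is finite, as the constant
functions $f_b=\frac12$ show.

\textbf{Step 2: choosing the order.} Let $L$ be the tournament with rows
$(b,j)\in B\times\{1,\dots,k\}$, columns $a\in A$, and $L((b,j))=S_b$. Give the
columns weight 1, and give row $(b,j)$ the prices
\[
  p_{(b,j)}=\int_{J_j}\frac{dt}{t},\qquad
  q_{(b,j)}=\int_{J_j}\frac{dt}{1-t}.
\]
Each is either infinite or the logarithm of a rational greater than 1. For any
$L'$ of the same size,
\[
  w(L\sd L')=\sum_{b,j}\int_{J_j}g_b\bigl(t,L'((b,j))\bigr)\,dt.
\]
Moreover, $L'$ is a chain exactly when its rows are upper sets of a common
linear order of $A$. It follows that $\ed_w(L)=\min_\pi\Lambda(\pi)=\ell^*$.

Round the finite prices up to rationals, by a factor of at most
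$1+\varepsilon/2$, and apply Theorem~\ref{thm:two}. We obtain a chain $L'$ with
$w(L\sd L')\le(2+\varepsilon)\ell^*$. Order $A$ by the number of rows of $L'$
containing each player. All rows of $L'$ are upper sets of this order $\pi$, so
$\Lambda(\pi)\le w(L\sd L')$. The state built from $\pi$ in Step 1 is as
required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}

\begin{proof}
Since $T_{bb'}+T_{b'b}=1$ for all $b,b'$, every $X\subseteq B$ satisfies
\begin{equation}\label{eq:half}
  \sum_{b,b'\in X}\mu_b\mu_{b'}T_{bb'}=\tfrac12\mu(X)^2.
\end{equation}
Fix $a$. Let $U$ and $V$ be the sets of columns in which $a$ has, respectively,
a win outside $H$ and a loss outside $H$. Put $u=\win_a(H)$ and $v=\loss_a(H)$.
Then $\mu(B)=\mu(U)+\mu(V)+u+v$, and $b\triangleright b'$ for all $b\in U$ and
$b'\in V$. We take
\[
  P=\{b\mid\sigma(b)>\mu(V)+u\}.
\]

Let $X=U\setminus P$. Each $b\in X$ satisfies
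\[
  \mu(V)+\sum_{b'\in X}\mu_{b'}T_{bb'}\le\sigma(b)\le\mu(V)+u.
\]
Multiplying by $\mu_b$, summing over $X$ and using~\eqref{eq:half} gives
$\frac12\mu(X)^2\le u\mu(X)$. Hence $\mu(X)\le2u$, and
$\mu(K(a)\setminus P)\le u+\mu(X)\le3u$.

Let $Y=V\cap P$. Each $b\in Y$ satisfies
\[
  \mu(U)+\sum_{b'\in Y}\mu_{b'}T_{b'b}
  \le\sum_{b'\in B}\mu_{b'}T_{b'b}=\mu(B)-\sigma(b)<\mu(U)+v.
\]
In the same way $\mu(Y)\le2v$, and $\mu(P\setminus K(a))\le v+\mu(Y)\le3v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anon}}

\begin{proof}
The optimal solutions of~\eqref{eq:lp} form a non-empty closed convex set, so
exactly one of them has least Euclidean norm. It solves a rational convex
quadratic programme, and such programmes can be solved exactly in polynomial
time~\cite{ktk}. The other steps compare at most $mn+1$ covers and, for each
row, at most $n+1$ level sets.

The selected cover $H$ has $w(H)\le2\tau^*_w(K)$ by the proof of
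Theorem~\ref{thm:two}. Each row takes a level set at least as cheap as the one
in Lemma~\ref{lem:score}. Hence $w(K\sd K')\le3w(H)\le6\ed_w(K)$.

The replacement of infinite prices, the solution $e$, the selected interval, the
scores and the chosen level sets are each uniquely specified without reference
to labels. So the rule commutes with relabelling.

Finally, suppose that $a$ and $a'$ have the same prices and
$K(a)\subseteq K(a')$. Then $h_{a'b}\le h_{ab}$ for all $b$, with $h$ as
in~\eqref{eq:affine}. Suppose for a contradiction that $K'(a')\subsetneq K'(a)$,
and let $X=K'(a)\setminus K'(a')$. The optimality of $K'(a)$ for $a$ gives
$\sum_{b\in X}\mu_bh_{ab}\le0$, and hence $\sum_{b\in X}\mu_bh_{a'b}\le0$. So
$K'(a)$ is also optimal for $a'$. This contradicts the choice of $K'(a')$ as the
largest optimal level set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budgets}}

\begin{proof}
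Add to the constraints of~\eqref{eq:lp} the inequalities
\[
  \sum_{b\in K(a)}\mu_be_{ab}\le u_a,\qquad
  \sum_{b\notin K(a)}\mu_be_{ab}\le v_a\qquad(a\in A).
\]
The indicator vector of $K\sd K^*$ satisfies the whole system, so a feasible $e$
can be found in polynomial time. The set $H=\{(a,b)\mid e_{ab}\ge\frac14\}$ is a
cover with $\win_a(H)\le4u_a$ and $\loss_a(H)\le4v_a$ for all $a$. Let $K'(a)$
be the level set constructed for $a$ in the proof of Lemma~\ref{lem:score}. Then
$K'$ is a chain with the stated bounds.
\end{proof}

\end{document}
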